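# Sensor fusion with unknown noise covariances: every admissible combination of local tests is a dictatorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint detection by independent sensors whose noise covariance matrices are completely unknown. We prove that a rule which fuses the local likelihood ratio statistics, or equivalently the local $p$-values, is inadmissible unless it is a threshold test on a single sensor. Every other rule, including the fused generalized likelihood ratio test and the rules of Fisher, Tippett and Stouffer, is dominated by a test with the same constant false alarm rate. The dominating test gains a fixed factor in signal-to-noise ratio at all signal configurations, and its miss probability decays exponentially instead of polynomially. The inadmissibility theorem holds for a general class of tests with random precision. For additive rules we show that the loss persists at first order in large networks.

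## 1. Introduction

This paper concerns what a sensor should report to a fusion center. In the usual architecture for joint detection, each sensor computes its own test statistic and the center combines the results. Multisite radar works in this way, and so does meta-analysis based on $p$-values. Oreshkin and Turkina [14] showed that, for linear Gaussian observations with unknown noise variances, the generalized likelihood ratio test (GLRT) on all the raw data has this form. They found its exact distributions and proposed completely unknown covariance matrices as the next case to study. In that case the GLRT is again a product of local statistics, those of Kelly [6], and it is a standard multistatic detector [3]. We show that the architecture itself then fails: no way of combining these statistics is admissible, short of discarding all but one.

For tests of fixed precision, Birnbaum [1] and Marden [9, 11] determined the admissibility of many combination rules. For example, Fisher's and Tippett's rules are admissible for chi-square tests. The work closest to ours treats a single sample with unknown covariance. Marden and Perlman [12] showed that its likelihood ratio test is admissible among invariant tests at small enough levels. Marden [10] showed that popular tests based on the likelihood ratio matrix are often inadmissible in generalized multivariate analysis of variance. The tension between conditioning and unconditional optimality goes back to Cox [4]; see also Brown [2]. Weighting $p$-values by precision is a familiar way to gain power against chosen alternatives [5, 8]. Here we must improve an arbitrary rule against all alternatives at once.

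Our contributions are (i) an impossibility theorem for combining tests of random precision, (ii) a complete list of the fusion rules that are admissible among invariant tests when covariances are unknown, and (iii) a bound on the efficiency of all additive rules that is uniform over alternatives.

Section 2 gives the model and Section 3 its GLRT. Section 4 states the theorems and Section 5 discusses them. Section 6 concludes. The proofs are in the appendices.

## 2. Problem Statement

There are $k$ independent sensors. Sensor $i$ observes
$$\mathbf v_i=\mathbf H_i\boldsymbol\theta_i+\boldsymbol\xi_i,\qquad \boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_i),$$
where $\mathbf H_i$ is a known $N_i\times d_i$ matrix of rank $d_i$ and $1\le d_i<N_i$. We consider two kinds of sensors.

- A *nonadaptive* sensor has $\boldsymbol\Sigma_i=\sigma_i^2\mathbf R_i$, with $\mathbf R_i$ known and $\sigma_i^2$ unknown. This is the model of [14].
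- An *adaptive* sensor has a completely unknown positive definite $\boldsymbol\Sigma_i$. It also records $K_i\ge N_i$ independent noise-only vectors, whose outer products sum to $\mathbf S_i$.

Under $\mathcal H_0$ all $\boldsymbol\theta_i$ vanish, and under $\mathcal H_1$ at least one does not. A test is a $[0,1]$-valued function of the data. It is *inadmissible* if another test has false alarm probability nowhere larger and detection probability nowhere smaller, with strict inequality somewhere. It has constant false alarm rate (CFAR) if its false alarm probability does not depend on the noise parameters.

We want to determine which ways of fusing the local GLRT statistics are admissible.

## 3. GLRT based fusion rules

We drop the index $i$ when discussing one sensor. For an adaptive sensor put
$$\rho=\Big[1+\min_{\boldsymbol\theta}(\mathbf v-\mathbf H\boldsymbol\theta)^T\mathbf S^{-1}(\mathbf v-\mathbf H\boldsymbol\theta)\Big]^{-1},\qquad Z=\rho\,(1+\mathbf v^T\mathbf S^{-1}\mathbf v).$$
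The variable $\rho$ is called the loss factor. For a nonadaptive sensor put
$$\rho=1,\qquad Z=\frac{\mathbf v^T\mathbf R^{-1}\mathbf v}{\min_{\boldsymbol\theta}(\mathbf v-\mathbf H\boldsymbol\theta)^T\mathbf R^{-1}(\mathbf v-\mathbf H\boldsymbol\theta)}.$$
The likelihood factorizes over sensors, so the GLRT decides $\mathcal H_1$ when
$$\prod_{i=1}^k Z_i^{\,n_i/2}>\gamma. \tag{3.1}$$
Here $n_i=K_i+1$ for an adaptive sensor and $n_i=N_i$ for a nonadaptive one.

It is convenient to work with $X=1-1/Z\in(0,1)$ and the signal-to-noise ratio (SNR) $\lambda=\frac12\boldsymbol\theta^T\mathbf H^T\boldsymbol\Sigma^{-1}\mathbf H\boldsymbol\theta$. Put $b=d/2$ and $a=b+m$, where $m=(K-N+1)/2$ for an adaptive sensor and $m=(N-d)/2$ otherwise. The following facts are classical (Appendix A.1).

For an adaptive sensor, $\rho\sim\mathrm{Beta}(a,(N-d)/2)$ under both hypotheses. When $\lambda=0$, $X\sim\mathrm{Beta}(b,m)$ independently of $\rho$. In general, the conditional law of $X$ given $\rho$ has density $\ell(\lambda\rho,x)$ relative to this null law, where
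$$\ell(s,x)=e^{-s}\sum_{j\ge0}\frac{(a)_j}{(b)_j}\frac{(sx)^j}{j!} \tag{3.2}$$
and $(a)_j$ is the rising factorial.

For the whole network, $X$, $\rho$ and $\lambda$ denote vectors of length $k$, and $|\lambda|=\sum_i\lambda_i$. We call a test $\psi$ *invariant* if it is a function of $(X,\rho)$. Such a test is CFAR, and its detection probability $\beta_\psi(\lambda)$ depends only on $\lambda$.

A **fusion rule** is a measurable test $\varphi$ that depends on $X$ alone and has $0<\beta_\varphi(0)<1$. The local $p$-value is a fixed decreasing function of $X_i$, so every method of combining $p$-values, with any fixed weights, is a fusion rule. A **dictatorship** is a fusion rule equal almost everywhere to $\mathbf 1\{x_i>t\}$ for some $i$ and $t$.

## 4. Admissibility of the fusion rules

### 4.1. Local tests with random precision

Our first theorem needs little of the Gaussian model. Let $(X_i,\rho_i)$, $i=1,\dots,k$, be independent pairs, with parameter $\lambda\in[0,\infty)^k$ and null hypothesis $\lambda=0$. Suppose that $\rho_i>0$ has a known law that does not depend on $\lambda$. Suppose also that, given $\rho_i$, the statistic $X_i$ has density $\ell_i(\lambda_i\rho_i,x)$ relative to a fixed law with positive density on an open interval $I_i$. We assume the following for each $i$.

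**(A1)** The functions $\ell_i>0$ and $\partial_s\ell_i$ are continuous on $[0,\infty)\times I_i$, and $\ell_i(0,\cdot)=1$. The functions $\partial_s\ell_i(0,\cdot)$ and $\ell_i(s,\cdot)$, $s>0$, are strictly increasing.

**(A2)** There is $q_i>0$ such that, for each compact $J\subset I_i$ and some $C=C(J)$,
$$C^{-1}\exp(-Cs^{q_i})\le\ell_i(s,x)\le C\exp(-s^{q_i}/C)\qquad(s\ge0,\ x\in J).$$

**(A3)** The random variable $\log\rho_i$ is not essentially bounded.

Conditions (A1) and (A2) hold for $z$, $t$, chi-square and $F$ tests (Appendix A.2). Condition (A3) holds for adaptive sensors. It also holds for $z$ and chi-square tests based on a random, unbounded number of observations. Fusion rules and dictatorships are defined as before.

**Theorem 4.1.** *Assume (A1)–(A3). If a fusion rule $\varphi$ is not a dictatorship, then there is a test $\psi(X,\rho)$ with*
$$\beta_\psi(0)=\beta_\varphi(0),\qquad \beta_\psi(\lambda)>\beta_\varphi(\lambda)\quad\text{for every }\lambda\ne0. \tag{4.1}$$

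*Proof.* Appendix B proceeds in three steps: 1) find two points on the decision boundary that differ in every coordinate, 2) combine the likelihood ratios at these points, over finitely many precisions, into a function of $\lambda$ that vanishes at the origin and is positive elsewhere, 3) turn this combination into a modification of $\varphi$. ∎

Note that $\varphi$ need not be monotone, symmetric or continuous.

### 4.2. Sensors with unknown covariance matrices

**Theorem 4.2.** *Let all sensors be adaptive and let $\varphi$ be a fusion rule.*

*(a) If $\varphi$ is not a dictatorship, there are an invariant test $\psi$ satisfying (4.1) and constants $\tau\in(0,1)$ and $c,C>0$ such that, for all $\lambda$,*
$$\beta_\psi(\tau\lambda)\ge\beta_\varphi(\lambda), \tag{4.2}$$
$$1-\beta_\psi(\lambda)\le Ce^{-c|\lambda|},\qquad 1-\beta_\varphi(\lambda)\ge c\prod_{i=1}^k(1+\lambda_i)^{-a_i}. \tag{4.3}$$

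*(b) The rule $\varphi$ is admissible among invariant tests if and only if it is a dictatorship $\mathbf 1\{x_i>t\}$ with $t\ge b_i/a_i$.*

*Proof.* In Appendix C we 1) spend part of the gain of Theorem 4.1 on deciding $\mathcal H_1$ whenever some $\rho_i$ or $1-X_i$ is very small, 2) compare the two tests separately at bounded and at large SNR, 3) classify the dictatorships by the single-sample method of [12]. ∎

For the GLRT, one unknown covariance matrix is enough.

**Theorem 4.3.** *Let $k\ge2$, with sensors of either kind, and fix any false alarm probability in $(0,1)$. The fused GLRT (3.1) is admissible among all tests if and only if no sensor is adaptive. If some sensor is adaptive, an invariant test improves on it as in (4.1).*

*Proof.* Appendix D 1) applies the construction of Theorem 4.1 to one adaptive sensor, and 2) treats the nonadaptive case with the priors of Kiefer and Schwartz [7], to whom that half is essentially due. ∎

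### 4.3. Additive rules in large networks

The GLRT and the rules of Fisher, Stouffer and Edgington all threshold a sum of square integrable functions of the $X_i$. For such rules the loss can be bounded explicitly. Let $E_s$ denote expectation for one sensor with SNR $s$, and put
$$\kappa=\frac{(E\sqrt\rho)^2}{E\rho},\qquad \kappa_0=\frac{(E\rho)^2}{E\rho^2}.$$
Both numbers are less than one for an adaptive sensor.

**Theorem 4.4.** *Consider an adaptive sensor with $K>N$. Let $g(X)$ satisfy $E_0g=0$ and $E_0g^2=1$.*

*(a) There is a function $g^*(X,\rho)$ with*
$$E_0g^*=0,\qquad E_sg^*\ge E_sg\quad\text{for all }s\ge0,\qquad E_0(g^*)^2\le\kappa.$$
*No constant below $\kappa_0$ can replace $\kappa$ for all $g$.*

*(b) Let $g$ be nondecreasing and take $k$ such sensors. Let $\varphi_k$ and $\psi_k$ be the tests of size $\alpha\in(0,1)$ that reject for large $\sum_i g(X_i)$ and large $\sum_i g^*(X_i,\rho_i)$. Put $\Delta=k^{-1/2}\sum_iE_{\lambda_i}g$. For each $\Lambda<\infty$, uniformly in $\lambda\in[0,\Lambda]^k$ as $k\to\infty$,*
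$$\beta_{\varphi_k}(\lambda)=\Phi(\Delta-z_\alpha)+o(1),\qquad \beta_{\psi_k}(\lambda)\ge\Phi(\Delta/\sqrt\kappa-z_\alpha)-o(1),$$
*where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.*

*Proof.* In Appendix E we 1) prove a monotonicity property of the covariance kernel of (3.2), 2) deduce that averaging over $\rho$ contracts the convex cone generated by the centered likelihood ratios, 3) take $g^*$ to be the projection of $g$ on this cone, 4) apply the central limit theorem. ∎

For $z$ and chi-square tests with any bounded $\rho$, the same proof gives part (a) with the constant $\kappa_0$, which is then sharp.

## 5. Discussion of Results

Theorem 4.1 rests on an exchange. Moving false alarm probability from precise observations to imprecise ones helps against strong signals, which a precise sensor detects anyway. It hurts against weak signals, and for one sensor at the usual levels that loss cannot be repaid. With two sensors it can, by giving more weight to whichever one happens to be more precise.

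The theorems do not argue against fusion, and the remedy needs no extra bandwidth. Independent gamma priors on the $\lambda_i$, with shapes $b_i$ and scales $u_i$, give the Bayes factor
$$\prod_i(1+u_i\rho_i)^{-b_i}\Big(1-\frac{u_i\rho_i}{1+u_i\rho_i}X_i\Big)^{-a_i}.$$
Its threshold tests are unique Bayes rules, hence admissible among invariant tests, although they need not dominate (3.1). Each sensor still reports one number, but that number is no longer a function of its $p$-value.

As an illustration take $N=16$, $d=3$ and $K=18$. Then $\rho\sim\mathrm{Beta}(3,13/2)$, and the null law of $X$ is $\mathrm{Beta}(3/2,3/2)$. The GLRT of one such sensor is admissible among invariant tests at every false alarm probability up to $1/2$. The fused GLRT of two is inadmissible at every false alarm probability. Here $\kappa\approx0.945$, so in a large network every rule covered by Theorem 4.4(b) wastes at least 5% of the sensors, whatever the bounded SNR configuration. For weak signals the efficiency relative to $\sum_i\rho_i(X_i-b/a)$ is at most $\kappa_0\approx0.829$.

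The adaptive model with $d=1$ is also the analysis of covariance for a two-arm trial with jointly Gaussian response and covariates. Thus every method that combines the $p$-values of two or more such trials is inadmissible.

Three limitations should be noted. For fixed $k$ we do not estimate $1-\tau$, and the value our construction gives may be very small. Theorem 4.4 gives an explicit gain, but compares detection probabilities only asymptotically. Finally, Theorem 4.2(b) does not assert that the surviving dictatorships are admissible among all tests.

## 6. Concluding Remarks

We have shown that fusing local GLRT statistics, which gives an admissible test when only the noise variances are unknown, cannot do so when the covariance matrices are unknown, unless one sensor decides alone. The cause is the random precision that each local test conditions on and then discards. It remains to find the largest uniform SNR gain for small networks and to determine how far (A3) can be weakened.

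## Appendix A. Useful formulae

### A.1. Distributions of the local statistics

For an adaptive sensor choose coordinates in which $\mathbf H=(\mathbf I_d,\mathbf 0)^T$, and partition $\mathbf v$, $\mathbf S$ and $\boldsymbol\Sigma$ accordingly. Write $\mathbf S_{11\cdot2}$ and $\boldsymbol\Sigma_{11\cdot2}$ for the Schur complements, and put $\mathbf y=\mathbf v_1-\mathbf S_{12}\mathbf S_{22}^{-1}\mathbf v_2$. Then
$$\rho^{-1}-1=\mathbf v_2^T\mathbf S_{22}^{-1}\mathbf v_2,\qquad Z-1=\rho\,\mathbf y^T\mathbf S_{11\cdot2}^{-1}\mathbf y.$$
We use the partitioned Wishart theorem and Hotelling's distribution [13, Section 3.2]. Given $(\mathbf v_2,\mathbf S_{22})$, the vector $\mathbf y$ is $\mathcal N(\boldsymbol\theta,\boldsymbol\Sigma_{11\cdot2}/\rho)$ and is independent of $\mathbf S_{11\cdot2}\sim W_d(K-N+d,\boldsymbol\Sigma_{11\cdot2})$. Hence, as ratios of independent variables,
$$\rho^{-1}-1\sim\frac{\chi^2_{N-d}}{\chi^2_{2a}},\qquad (Z-1)\mid\rho\ \sim\ \frac{\chi^2_{2b}(2\lambda\rho)}{\chi^2_{2m}}.$$
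The second relation also holds for a nonadaptive sensor. So, given $\rho$, $X$ is $\mathrm{Beta}(b+J,m)$ with $J\sim\mathrm{Poisson}(\lambda\rho)$, which is (3.2).

### A.2. Bounds on the likelihood ratios

For every $\epsilon>0$ we have $1\le(a)_j/(b)_j\le C_\epsilon(1+\epsilon)^j$. Also $(a)_j/(b)_j\le(a/b)^j$. Therefore (3.2) satisfies
$$e^{-(1-x)s}\le\ell(s,x)\le C_\epsilon e^{-(1-x-\epsilon)s},\qquad \ell(s,x)\le e^{-(1-ax/b)s}. \tag{A.1}$$
Since $\partial_s\ell(0,x)=ax/b-1$, conditions (A1) and (A2) hold with $q=1$. This covers $F$ tests and two-sided $t$ tests.

The other standard cases are as follows.

- One-sided $z$ tests have $\ell=e^{sx-s^2/2}$ and $q=2$.
- Chi-square tests have $\ell=e^{-s}\,{}_0F_1(;b;sx/2)$ and $q=1$.
- One-sided $t$ tests with $\nu$ degrees of freedom have $x=t/\sqrt{\nu+t^2}$, $\ell=e^{-s^2/2}Ee^{sxR}$ with $R\sim\chi_{\nu+1}$, and $q=2$. Here (A2) follows from Jensen's inequality and from $sxR\le|x|(s^2+R^2)/2$.

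## Appendix B. Proof of Theorem 4.1

Put $\alpha=\beta_\varphi(0)$ and $\omega(s)=\min(s,1)$. Let $\mathcal S_i$ be the support of $\rho_i$ in $(0,\infty)$. For $w=(x,r)$ write
$$L(\lambda,w)=\prod_i\ell_i(\lambda_ir_i,x_i),$$
so that $\beta_\psi(\lambda)=E_0[\psi L(\lambda,\cdot)]$.

### B.1. Two boundary points

Call $x\in\prod_iI_i$ a *boundary point* of $\varphi$ if there is no neighborhood of $x$ on which $\varphi=0$ a.e., and none on which $\varphi=1$ a.e.

**Lemma B.1.** *Either $\varphi$ has two boundary points that differ in every coordinate, or one of $\varphi$ and $1-\varphi$ is a dictatorship.*

*Proof.* On a connected open set without boundary points, $\varphi=0$ a.e. or $\varphi=1$ a.e. Since $0<\alpha<1$, a boundary point $x$ exists. Suppose no boundary point differs from $x$ in every coordinate. Then $\varphi$ is a.e. $0$ or a.e. $1$ on each open orthant with vertex $x$. Thus $\varphi(z)$ is a nonconstant Boolean function of the signs of the $z_i-x_i$.

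If this function depends on only one sign, the second alternative holds. Otherwise it depends on two signs $i\ne j$. Then some open orthant facet in $\{z_i=x_i\}$ consists of boundary points, and so does one in $\{z_j=x_j\}$. A point of the first facet and a point of the second differ in coordinates $i$ and $j$. Their other coordinates range over open intervals, so they can be chosen to differ as well. ∎

If $1-\varphi$ is a dictatorship, (A1) gives $\beta_\varphi\le\alpha$ everywhere. It then suffices to improve on the constant rule $\alpha$, for which every point is a boundary point. We may therefore assume the first alternative.

### B.2. Combining precisions

The next lemma is the main step. It shows that signed mixtures over precisions can reverse the order of any two values of a statistic.

**Lemma B.2.** *Let $\ell$ satisfy (A1) and (A2), let $\mathcal S\subset(0,\infty)$ have $\log\mathcal S$ unbounded, and let $x\ne y$. There are finite linear combinations $f$ of the functions $s\mapsto\ell(rs,x)$ and $g$ of the functions $s\mapsto\ell(rs,y)$, with $r\in\mathcal S$, such that*
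$$f(0)=g(0)=1,\qquad f'(0)>g'(0),\qquad f(s)>|g(s)|\quad(s>0). \tag{B.1}$$

*Proof.* If $x>y$, take $f(s)=\ell(rs,x)$ and $g(s)=\ell(rs,y)$ for any one $r\in\mathcal S$.

Let $x<y$, and write $h=\ell(\cdot,x)$ and $\tilde h=\ell(\cdot,y)$. Choose $C\ge1$ so large that (A2) holds at $x$ and $y$, that $|h-1|$ and $|\tilde h-1|$ are at most $C\omega$, and that $h(s)\le1/2$ for $s\ge C$. By (A1) there is $\epsilon>0$ with $\tilde h(s)-h(s)\ge2C\epsilon s$ on $[0,C]$. Considering $s\le C$ and $s\ge C$ separately, we get
$$\tilde h-h+\epsilon(1-h)\ge\epsilon\omega/2\quad\text{on }[0,\infty). \tag{B.2}$$

Put $\eta=1/(2C)$ and $\zeta=\eta\epsilon/(8C^2)$. Choose a positive integer $n$, and then $\delta>0$, such that
$$A:=1+\eta(1+\epsilon)+n\zeta\ge8C^2,\qquad (A+2)C\delta<\min(\eta\epsilon/8,\,1/2).$$
Finally choose $R\ge\max(2,1/\delta)$ with
$$R^q\ge2C^2,\qquad C^2\exp\{-(R\delta)^q/(2C)\}\le1/4.$$
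Since $\log\mathcal S$ is unbounded, $\mathcal S$ contains $r_0>r_1>\dots>r_{n+2}$ with consecutive ratios at least $R$. Rescaling $s$ does not affect (B.1), so we may take $r_0=1$. Define
$$f(s)=A\,h(r_{n+2}s)-\eta(1+\epsilon)h(s)-\zeta\sum_{j=1}^nh(r_js),$$
$$g(s)=(1+\eta)\,\tilde h(r_{n+1}s)-\eta\,\tilde h(s).$$
Both equal $1$ at $s=0$. Put $u=r_{n+1}s$.

*Case $u\le\delta$.* Let $f_0$ and $g_0$ be obtained from $f$ and $g$ by replacing $h(r_{n+2}s)$ and $\tilde h(r_{n+1}s)$ by $1$. Then $g_0=1-\eta(\tilde h-1)\ge1/2$, and
$$f_0-g_0=\eta\,[\tilde h-h+\epsilon(1-h)]+\zeta\sum_{j=1}^n\big(1-h(r_js)\big).$$
A term of the sum can be negative only if $r_js\le C$. As the $r_j$ decrease by factors of at least two,
$$\sum_{j=1}^n\big(h(r_js)-1\big)_+\le C\sum_{j:\,r_js\le C}r_js\le2C\min(s,C)\le2C^2\omega(s).$$
With (B.2), this gives $f_0-g_0\ge\eta\epsilon\omega/4$.

Next, $u\le s/R\le\delta s$, so $u\le\delta\omega(s)$. Hence
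$$|f-f_0|+|g-g_0|\le(A+2)Cu\le(A+2)C\delta\,\omega(s).$$
It follows that $g>0$ and $f-g\ge\eta\epsilon\omega/8$ in this range. In particular $f'(0)>g'(0)$.

*Case $u>\delta$.* Put $h_*=h(r_{n+2}s)$. Since $r_{n+2}s\le u/R$, condition (A2) gives $h_*\ge C^{-1}e^{-u^q/(2C)}$. Therefore
$$\max\{h(t),\tilde h(t)\}\le C^2e^{-t^q/(2C)}\,h_*\qquad(t\ge u).$$
In particular $(1+\eta)\tilde h(u)\le2C^2h_*\le Ah_*/4$. The negative terms of $f$ and $g$ have arguments at least $Ru\ge R\delta$, and the absolute values of their coefficients sum to at most $A$. Together they contribute at most $Ah_*/4$. Thus $f-|g|\ge Ah_*/2>0$. ∎

### B.3. Modifying the test

Call $w=(x,r)$ a *site* if $x$ is a boundary point of $\varphi$ and $r\in\prod_i\mathcal S_i$. Say that $w_0$ *outlasts* $w$ if they have neighborhoods $U_0$ and $U$ such that
$$\sup_UL(\lambda,\cdot)\Big/\inf_{U_0}L(\lambda,\cdot)\to0\qquad\text{as }|\lambda|\to\infty.$$

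**Lemma B.3.** *Assume (A1). Let $w_1,\dots,w_n$ be sites, and suppose $F=\sum_{\nu=1}^nc_\nu L(\cdot,w_\nu)$ satisfies*
$$F(0)=0,\qquad\partial_iF(0)>0\ \text{ for all } i,\qquad F(\lambda)>0\ \text{ for }\lambda\ne0. \tag{B.3}$$
*If some site $w_0$ outlasts each of $w_1,\dots,w_n$, then there is a test $\psi$ satisfying (4.1).*

*Proof.* We may take the sites to be distinct. By (B.3), on each bounded set $F(\lambda)\ge c|\lambda|$ for some $c>0$. The difference $L(\lambda,w_0)-L(\lambda,w_1)$ is positive outside a bounded set and is $O(|\lambda|)$ on that set. Adding a small positive multiple of it to $F$ therefore preserves (B.3). So we may assume $F=\sum_{\nu\ge0}c_\nu L(\cdot,w_\nu)$, with $c_0>0$ and all $c_\nu\neq0$.

Choose disjoint compact neighborhoods $U_\nu$ of the sites and $\Lambda\ge1$ such that, with $L_0(\lambda)=\inf_{U_0}L(\lambda,\cdot)$,
$$\sum_{\nu\ge1}|c_\nu|\sup_{U_\nu}L(\lambda,\cdot)\le\tfrac12c_0L_0(\lambda)\qquad(|\lambda|\ge\Lambda). \tag{B.4}$$
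For neighborhoods $V_\nu\subset U_\nu$ of the sites define
$$p_\nu=\frac{(1-\varphi)\mathbf 1_{V_\nu}}{E_0[(1-\varphi)\mathbf 1_{V_\nu}]}\quad\text{if }c_\nu>0,\qquad p_\nu=\frac{\varphi\mathbf 1_{V_\nu}}{E_0[\varphi\mathbf 1_{V_\nu}]}\quad\text{if }c_\nu<0.$$
The denominators are positive, because $w_\nu$ is a site and $X$ and $\rho$ are independent under the null.

Put $\tilde F(\lambda)=\sum_\nu c_\nu E_0[p_\nu L(\lambda,\cdot)]$. Then $\tilde F(0)=\sum_\nu c_\nu=0$. By (B.4), $\tilde F\ge c_0L_0/2$ on $|\lambda|\ge\Lambda$ for every choice of the $V_\nu$. As the $V_\nu$ shrink to the sites, $\nabla\tilde F\to\nabla F$ uniformly on $|\lambda|\le\Lambda$, by (A1). We can thus fix the $V_\nu$ so that $\tilde F\ge c|\lambda|$ on that set, for some $c>0$.

Take $t>0$ such that each $t|c_\nu|$ is at most half the denominator of $p_\nu$. Then $\psi=\varphi+t\sum_\nu c_\nu p_\nu$ takes values in $[0,1]$ and has size $\alpha$. For some $c>0$,
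$$\beta_\psi(\lambda)-\beta_\varphi(\lambda)=t\tilde F(\lambda)\ge c\,\omega(|\lambda|)L_0(\lambda)\qquad\text{for all }\lambda. \tag{B.5}$$
This proves the lemma. ∎

### B.4. Conclusion of the proof

Let $x$ and $y$ be boundary points that differ in every coordinate. Apply Lemma B.2 to each pair $(x_i,y_i)$, and put
$$F(\lambda)=\prod_if_i(\lambda_i)-\prod_ig_i(\lambda_i). \tag{B.6}$$
Expanding the products expresses $F$ as a finite combination of likelihood ratios at sites $(x,r)$ and $(y,r)$. The properties (B.1) give (B.3).

It remains to supply $w_0$. Let $C$ be a constant for (A2) on compact intervals containing $x_i$ and $y_i$ in their interiors. We can arrange that some $r_i^0\in\mathcal S_i$ satisfies $(r/r_i^0)^{q_i}>2C^2$ for every $r$ used in $f_i$ or $g_i$. If $\mathcal S_i$ accumulates at $0$, choose $r_i^0$ after applying Lemma B.2. Otherwise $\mathcal S_i$ is unbounded above, and we fix $r_i^0$ first and apply the lemma to a tail of $\mathcal S_i$.

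Take $w_0=(x,r^0)$. For $w'=(x',r')$ near a site used in $F$ and $w''$ near $w_0$, condition (A2) gives
$$\frac{L(\lambda,w')}{L(\lambda,w'')}\le C^{2k}\exp\Big\{-\sum_i\frac{(\lambda_ir_i')^{q_i}}{2C}\Big\}.$$
So $w_0$ outlasts all these sites, and Lemma B.3 applies. ∎

## Appendix C. Proof of Theorem 4.2

**Part (a).** As in B.1, if $1-\varphi$ is a dictatorship we carry out the construction for the constant rule instead. Let $\psi_1$ be the test built in Appendix B, and fix $\nu$ with $c_\nu<0$. Let
$$T=\{\rho_i<\delta\ \text{ or }\ X_i>1-\delta\ \text{ for some } i\},\qquad \eta=E_0[(1-\varphi)\mathbf 1_T].$$
For small $\delta$ the set $T$ misses all the neighborhoods $U_0,U_1,\dots$, and $\eta\to0$ as $\delta\to0$. Hence
$$\psi=\psi_1+(1-\varphi)\mathbf 1_T-\eta p_\nu$$
is a test of size $\alpha$ that equals $1$ on $T$.

By (A.1) and $\rho_i\le1$, we have $L\ge e^{-|\lambda|}$ almost surely. Therefore
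$$\beta_\psi-\beta_{\psi_1}\ge\eta\Big(e^{-|\lambda|}-\sup_{U_\nu}L(\lambda,\cdot)\Big)\ge-C\eta\,\omega(|\lambda|)L_0(\lambda),$$
with $C$ independent of $\delta$. For $|\lambda|\ge\Lambda$ the last step follows from (B.4). For $|\lambda|\le\Lambda$ it holds because both terms in the bracket are $1+O(|\lambda|)$ and $L_0$ is bounded below. So for small $\delta$ the test $\psi$ satisfies the lower bound in (B.5) with a smaller constant, and (4.1) follows.

Outside $T$ we have $\ell_i(\lambda_i\rho_i,X_i)\le\ell_i(\lambda_i\rho_i,1-\delta)\le Ce^{-\delta^2\lambda_i/2}$. This gives the first bound in (4.3). For any fusion rule, null independence of $X$ and $\rho$ gives
$$1-\beta_\varphi(\lambda)\ge(1-\alpha)\prod_iEe^{-\lambda_i\rho_i}\ge(1-\alpha)\prod_ie^{-1}P\Big(\rho_i\le\frac1{1+\lambda_i}\Big).$$
The beta law of $\rho_i$ now gives the second bound.

By (4.3), there is $\Lambda'$ such that (4.2) holds for all $|\lambda|\ge\Lambda'$ and $\tau\in[1/2,1]$. On $|\lambda|\le\Lambda'$ the function $\beta_\psi$ is Lipschitz and $\beta_\psi-\beta_\varphi\ge c|\lambda|$. Thus
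$$\beta_\psi(\tau\lambda)-\beta_\varphi(\lambda)\ge\big(c-C(1-\tau)\big)|\lambda|,$$
which is nonnegative for $\tau$ close to $1$.

**Part (b).** By (a), only $\varphi=\mathbf 1\{x_i>t\}$ needs attention. We omit the index $i$ from $X,\rho,\ell,a,b$ and follow the generalized Bayes method of [12].

Let $t\ge b/a$, and let $\psi$ be an invariant test at least as good as $\varphi$. By continuity of power the two sizes agree. Along the $i$th axis,
$$D(s):=E_0\big[(\psi-\varphi)(\ell(s\rho,X)-1)\big]\ge0\qquad(s\ge0).$$

Suppose first that $t>b/a$. For $0<v<1$ put
$$G_v(x)=\int_0^\infty(\ell(s,x)-1)s^{-1-v}\,ds.$$
This is strictly increasing in $x$ and continuous in $v$. As $v\downarrow0$ we have $G_v(t)\to-\infty$, because $\ell(s,t)\to0$ as $s\to\infty$. As $v\uparrow1$ we have $G_v(t)\to+\infty$, because $\partial_s\ell(0,t)>0$. Choose $v$ with $G_v(t)=0$.

The variable $\ell(s\rho,X)$ is at least $e^{-s}$ and has null mean one, so $E_0|\ell(s\rho,X)-1|\le2\omega(s)$. Fubini's theorem then gives
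$$0\le\int_0^\infty D(s)s^{-1-v}\,ds=E_0\big[(\psi-\varphi)\rho^vG_v(X)\big].$$
The last integrand is nonpositive, and it is negative where $\psi\ne\varphi$ and $X\ne t$. Hence $\psi=\varphi$ a.e. If $t=b/a$, the same conclusion follows from $0\le D'(0)=E_0[(\psi-\varphi)\rho(aX/b-1)]$.

Finally let $t<b/a$. Fix $t'\in(t,b/a)$ and put $c=1-at'/b$. By (A.1), for $s>0$ we have $\ell(s\rho,X)<e^{-cs/2}$ on $\{t<X<t',\ \rho>1/2\}$ and $\ell(s\rho,X)>e^{-cs/2}$ on $\{X<t,\ \rho<c/2\}$. Move a small amount of null rejection probability from the first set to the second. This raises the power when $\lambda_i>0$ and leaves it unchanged when $\lambda_i=0$. ∎

## Appendix D. Proof of Theorem 4.3

Suppose sensor $1$ is adaptive. In the coordinates $-n_i\log(1-x_i)$, the boundary of (3.1) is an open simplex. It contains points $z,x,y$ with $z_i>x_i>y_i$ for all $i\ge2$, and then $x_1<y_1$.

Apply Lemma B.2 in the first coordinate. For $i\ge2$ take $f_i=\ell_i(\cdot,x_i)$ and $g_i=\ell_i(\cdot,y_i)$. These satisfy (B.1) and use only the value $r_i=1$, which lies in $\mathcal S_i$ for both kinds of sensor. Thus (B.6) satisfies (B.3).

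By (A.1), a site $(z,r^0)$ outlasts $(x',r)$ whenever $r_i^0(1-z_i)<r_i(1-x'_i)$ for every $i$. This holds for all sites used in $F$ if $r^0=(r_1^0,1,\dots,1)$ with $r_1^0$ small. Lemma B.3 now gives (4.1).

Now suppose no sensor is adaptive. After whitening and rotation, a sensor observes $\mathbf v=(\mathbf v_1,\mathbf v_2)$ with mean $(\boldsymbol\mu,\mathbf 0)$ and covariance $\sigma^2\mathbf I$, and $Z=\|\mathbf v\|^2/\|\mathbf v_2\|^2$. Following [7], write $\sigma^{-2}=1+u$ with $u>0$, fix $0<p<(N-d)/2$, and use these proper priors.

- Under $\mathcal H_0$, $u$ has density proportional to $u^{p-1}(1+u)^{-N/2}$.
- Under $\mathcal H_1$, $u$ has density proportional to $u^{p-1}(1+u)^{-(N-d)/2}$, and $\boldsymbol\mu\mid u\sim\mathcal N(\mathbf 0,\frac u{1+u}\mathbf I)$.

The marginal densities are proportional to $e^{-\|\mathbf v\|^2/2}\|\mathbf v\|^{-2p}$ and $e^{-\|\mathbf v\|^2/2}\|\mathbf v_2\|^{-2p}$, so the Bayes factor is proportional to $Z^p$. Take independent priors for the sensors, with $p_i=\epsilon N_i$ and $\epsilon$ small. For suitable prior odds, (3.1) is then the almost everywhere unique Bayes test. It is therefore admissible. ∎

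## Appendix E. Proof of Theorem 4.4

Here $K>N$ means $m\ge1$. Put $\mathcal K(s,t)=E_0[\ell(s,X)\ell(t,X)]-1$.

**Lemma E.1.** *For all $s,t\ge0$, the function $r\mapsto\mathcal K(rs,rt)/r$ is nondecreasing on $(0,\infty)$.*

*Proof.* Let $J$ and $J'$ be independent Poisson variables with means $s$ and $t$. Since $E_0X^n=(b)_n/(a)_n$, we have $\mathcal K=EM(J,J')-1$, where
$$M(j,l)=\frac{(a)_j(a)_l(b)_{j+l}}{(b)_j(b)_l(a)_{j+l}}.$$
The function $M$ is symmetric, grows at most polynomially, and satisfies
$$\frac{M(j,l)}{M(j+1,l)}=1-e_j,\qquad e_j=\frac{ml}{(a+j)(b+j+l)}\in[0,1).$$
The Poisson identity $s\,\partial_sEh(J)=E[J(h(J)-h(J-1))]$ gives $(s\partial_s+t\partial_t)\mathcal K=E[M(J,J')B(J,J')]$. Here $B(j,l)=0$ if $jl=0$, and otherwise
$$B(j,l)=\frac{mjl}{b+j+l-1}\Big(\frac1{a+j-1}+\frac1{a+l-1}\Big).$$
The lemma amounts to $(s\partial_s+t\partial_t)\mathcal K\ge\mathcal K$, so it suffices to prove $1-1/M\le B$. Both sides vanish if $jl=0$.

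Fix $l$. We show by induction on $j$ that
$$1-\frac1{M(j,l)}\le W_j:=\frac{mjl}{(a+j-1)(b+l)}.$$
The case $j=0$ is an equality. By the recursion for $M$, the inductive step reduces to $(1-W_j)e_j\le W_{j+1}-W_j$. After clearing denominators, this follows from
$$(a+j-1)(b+l)-mjl\le(a-1)(b+j+l).$$
The right side minus the left side is $j(m-1)(l+1)\ge0$.

For $1\le j\le l$, the inequality $W_j\le B(j,l)$ is equivalent to
$$(j-1)(a+l-1)\le(b+l)(a+j-1).$$
It holds because $(j-1)a\le(b+l)a$ and $(j-1)(l-1)\le(b+l)(j-1)$. Symmetry covers $j>l$. ∎

**Part (a).** Norms and inner products are those of $L^2$ under the null law of $(X,\rho)$. Let $\mathcal C$ be the closed convex cone generated by the functions $v_s=\ell(s\rho,X)-1$, $s\ge0$. We claim that
$$\|E_0[u\mid X]\|\le\sqrt\kappa\,\|u\|\qquad(u\in\mathcal C). \tag{E.1}$$
By continuity we may take $u=\sum_\nu c_\nu v_{s_\nu}$, a finite sum with $c_\nu\ge0$. By Lemma E.1,
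$$E_0\,u(X,r)^2=\sum_{\mu,\nu}c_\mu c_\nu\mathcal K(rs_\mu,rs_\nu)=r\,h(r)^2$$
with $h\ge0$ nondecreasing. Let $E^*$ denote expectation under the law of $\rho$ reweighted by $\rho/E\rho$. We apply Minkowski's inequality, then Chebyshev's inequality for oppositely monotone functions, and then Cauchy–Schwarz:
$$\begin{aligned}
\|E_0[u\mid X]\|&\le E[\sqrt\rho\,h(\rho)]=E\rho\cdot E^*[\rho^{-1/2}h(\rho)]\\
&\le E\sqrt\rho\cdot E^*h(\rho)\le E\sqrt\rho\,\Big(\frac{E[\rho\,h(\rho)^2]}{E\rho}\Big)^{1/2}=\sqrt\kappa\,\|u\|.
\end{aligned}$$
This proves (E.1).

Let $g^*$ be the projection of $g$ on $\mathcal C$. It has null mean zero, as does every element of $\mathcal C$. The projection satisfies $\langle g-g^*,v_s\rangle\le0$, which says that $E_sg^*\ge E_sg$. It also satisfies
$$\|g^*\|^2=\langle g,g^*\rangle=\langle g,E_0[g^*\mid X]\rangle\le\sqrt\kappa\,\|g^*\|.$$
Hence $\|g^*\|^2\le\kappa$.

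For the lower bound, let $g$ be the normalized score $\partial_s\ell(0,X)$. Let $g^*$ be any square integrable function with $E_0g^*=0$ and $E_sg^*\ge E_sg$ for all $s$. Differentiating at $s=0$ gives $\langle g^*,\rho g\rangle\ge E\rho$. By Cauchy–Schwarz, $\|g^*\|^2\ge\kappa_0$.

For $z$ and chi-square tests the kernels are $e^{st}-1$ and ${}_0F_1(;b;st)-1$, so even $\mathcal K(rs,rt)/r^2$ is nondecreasing. Repeating the proof of (E.1) with $\rho^2$ in place of $\rho$ gives the constant $\kappa_0$, as stated after the theorem.

**Part (b).** For $s\le\Lambda$ we have $|\ell(s\rho,X)-1|\le Cs$. So for $u=g$ and $u=g^*$, the variable $u^2$ is uniformly integrable over $s\le\Lambda$, and $|\mathrm{Var}_su-\|u\|^2|\le Cs$.

Since $g$ is nondecreasing and not constant, (A1) shows that $E_sg$ is positive for $s>0$ and has positive derivative at $0$. Thus $E_sg^*\ge E_sg\ge cs$ on $[0,\Lambda]$. In particular $g^*\ne0$. By the central limit theorem, the critical value of the sum is $\sqrt k\,\|u\|(z_\alpha+o(1))$.

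Along any sequence of alternatives with $|\lambda|/\sqrt k$ bounded, the variance of the sum is $k\|u\|^2+O(\sqrt k)$. Lindeberg's theorem then shows that the power is
$$\Phi\Big(\frac{\sum_iE_{\lambda_i}u}{\sqrt k\,\|u\|}-z_\alpha\Big)+o(1).$$
Along any sequence with $|\lambda|/\sqrt k\to\infty$, this expression tends to one, and so does the power by Chebyshev's inequality. Passing to subsequences shows that the approximation is uniform on $[0,\Lambda]^k$. Part (a) now gives the result. ∎
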